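\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ttt}{\bm\theta}
\newcommand{\w}{\bm w}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Strict Convexity and Polynomial-Time Recovery of Multi-Relational Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood recovers a multi-relational network with $N$ entities and $K$ relations from $n\gg N+K$ observed triples, whichever norm the model uses to compare embeddings. We ask whether the norm matters when the estimator must run in polynomial time. For every translation model with a strictly convex norm, including those with relation-specific projections, we give a polynomial-time estimator that is consistent whenever $n\gg N+K$, uniformly over bounded embeddings. For every other norm, the model with projections is as hard as noisy 3-XOR. So is the plain translation model with the $\ell_1$ or $\ell_\infty$ norm. For $\ell_p$ with $1<p<\infty$, our estimator has a polynomial rate with exponent of order $1/\max\{2,p\}$, and a low-degree lower bound has an exponent of the same order.
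\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-relational network (MRN) records which of $K$ relations hold between ordered pairs of $N$ entities. Knowledge bases are the leading example, and translation models are a standard way to complete them. Entity $i$ receives an embedding $\ttt_i$, relation $k$ receives a shift $\bm a_k$, and the triple $(i,j,k)$ is likely to be valid when $\|\ttt_i+\bm a_k-\ttt_j\|$ is small \citep{bordes}. Later versions first apply a relation-specific projection to both embeddings \citep{transh,transr}. The norm, usually $\ell_1$ or $\ell_2$, is treated as a tuning choice.

\citet{wtl} developed a statistical theory that covers all of these models. For any Lipschitz score with bounded parameters of fixed dimension, they bound the risk of the maximum likelihood estimator (MLE) by a multiple of $(m/n)\log(n/m)$. Here $n$ is the expected number of observed triples and $m$ is of order $N+K$. Their theory allows $K$ to grow as fast as $N$, and the norm affects only its constants. As they point out, however, the likelihood is not concave, and their algorithm is not guaranteed to maximize it. This leads to our question: \emph{for which norms can the network be recovered in polynomial time from $n\gg m$ observations?}

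General results on tensor completion do not answer it. When $K$ is of order $N$, the general polynomial-time methods use about $N^{3/2}$ entries, and the connection with noisy 3-XOR suggests that this is necessary even in rank one \citep{barak,montanari,foster}. Nearly linear sample sizes are known under additional structure. \citet{chen} treat sums of three terms with two indices each. The squared Euclidean distance has this form, but other norms and relation-specific projections create three-way interactions. \citet{yuxi} average a low-rank tensor along one mode and use $N^{1+c}$ entries for any $c>0$. They require weight vectors correlated with all the latent factors, and arbitrary embeddings need not supply them. On the negative side, \citet{kunisky} shows for general block models that vanishing marginals obstruct low-degree detection.

We show that the deciding property is strict convexity, that is, the absence of line segments in the unit sphere. For a strictly convex norm, we prove that any set of entities whose projected embeddings are spread out reveals this in one of two matrix averages of its own subnetwork. This inequality yields a recursive splitting estimator that is consistent whenever $n/m\to\infty$. It needs no side information, no incoherence condition and no distribution for the embeddings. Conversely, a flat piece of the unit sphere can conceal a system of parity equations. Under the noisy 3-XOR conjecture, this gives an exact classification of norms for the model with projections, and it separates $\ell_1$ from $\ell_2$ in the original model of \citet{bordes}. A nearly flat piece conceals a weak system of equations, which makes the curvature of the sphere enter the exponent of the rate.

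Section \ref{sec:setup} describes the models and the estimator. Section \ref{sec:main} states the upper and lower bounds, and Section \ref{sec:examples} applies them to familiar scores. Section \ref{sec:remarks} discusses what remains open. The proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $\sigma(x)=e^x/(1+e^x)$, and $\ave$ denotes a uniform average. The relation $a\lesssim b$ means that $a\le cb$ for a constant $c$ depending only on the model, and not on $N$, $K$, $n$ or the true parameters. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For a matrix $F$ and a three-way array $Q$, let
\[
\|F\|_\square=\max_{u,v}\Big|\ave_{i,j}u_iv_jF_{ij}\Big|,\qquad
\|Q\|_\square=\max_{u,v,z}\Big|\ave_{i,j,k}u_iv_jz_kQ_{ijk}\Big|,
\]
where the vectors have entries in $[-1,1]$. Both maxima are attained at sign vectors. The matrix $F^\circ$ is obtained by subtracting from each column of $F$ its mean. Note that $\|F^\circ\|_\square\le2\|F\|_\square$.

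\subsection{Model}

We use the model of \citet{wtl}. Entity $i$ has an embedding $\ttt_i$ in the Euclidean ball of radius $U$ about the origin of $\mathbb R^d$, and relation $k$ has a parameter $\w_k$. For $\lambda=(i,j,k)\in\Lambda=[N]\times[N]\times[K]$, the edge indicators are independent with
\[
Y_\lambda\sim\mathrm{Ber}(M_\lambda),\qquad M_\lambda=\sigma\big(\phi(\ttt_i,\ttt_j,\w_k)\big),\qquad |\phi|\le C.
\]
Each triple enters the observed set $\cS$ independently with probability $\gamma$. We put $n=\gamma N^2K$ and $m=N+K$.

Let $(\cX,\|\cdot\|)$ be a finite-dimensional normed space and let $\beta\in\{1,2\}$. Our two main examples are the following.
\begin{enumerate}
\item Distance model \citep{bordes}, with $\cX=\mathbb R^d$:
\begin{equation}\label{eq:E}
\phi=b_k-\|\ttt_i+\bm a_k-\ttt_j\|^\beta .
\end{equation}
\item Projected distance model \citep{transr}, with linear maps $W_k:\mathbb R^d\to\cX$:
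\begin{equation}\label{eq:R}
\phi=b_k-\|W_k\ttt_i+\bm a_k-W_k\ttt_j\|^\beta .
\end{equation}
\end{enumerate}
Each of $\bm a_k$, $b_k$ and $W_k$ ranges over a fixed ball about the origin.

\subsection{Estimation}\label{sec:estimation}

Let $Z_\lambda=\gamma^{-1}1_{\lambda\in\cS}Y_\lambda$, so that $E[Z]=M$. For a nonempty set $A$ of entities, define
\[
G^A_{ij}=\ave_{k\in[K]}M_{ijk}\quad(i,j\in A),\qquad
H^A_{ik}=\ave_{j\in A}M_{ijk}\quad(i\in A,\ k\in[K]).
\]
Let $\hat G^A$ and $\hat H^A$ be the same averages of $Z$. We use the following result of \citet{alon}. There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a matrix $F$, finds sign vectors $u,v$ with $\ave_{i,j}u_iv_jF_{ij}\ge c_0\|F\|_\square$.

Suppose that $n\ge m$, and set
\[
T=\big\lfloor (n/m)^{1/(8d+8)}\big\rfloor,\qquad \rho=T^{-2d-1}.
\]
Call $A\subseteq[N]$ \emph{large} if $|A|\ge\rho N$, and \emph{small} otherwise. Start with the partition $\cP_0=\{[N]\}$. For $l=0,\dots,T-1$, form $\cP_{l+1}$ by applying these steps to each large cell $A\in\cP_l$.
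\begin{enumerate}
\item Toss a fair coin to choose $\hat F=\hat G^A$ or $\hat F=\hat H^A$.
\item Run the Alon--Naor algorithm on $\hat F^\circ$ to obtain $u,v$. For $i\in A$, let $\hat f_i$ be $\ave_h\hat F_{ih}v_h$ truncated to $[-1,1]$.
\item Draw $\tau$ uniformly from $[-1,1]$. Replace $A$ by $\{i\in A:\hat f_i>\tau\}$ and its complement in $A$, discarding an empty part.
\end{enumerate}
If $i\in A$ and $j\in B$ for large cells $A,B\in\cP_T$, let $\hat M_{ijk}$ be the average of $Z$ over $A\times B\times\{k\}$, truncated to $[\sigma(-C),\sigma(C)]$. Set all other entries to $1/2$. The running time is polynomial in $N$ and $K$. Besides the data, the estimator uses only $d$, $C$ and $\gamma$. In particular, it does not know the norm.

\subsection{Evaluation criteria}

We consider the two losses
\[
L(\hat M,M)=\ave_\lambda \mathrm{KL}\big(\mathrm{Ber}(M_\lambda)\,\|\,\mathrm{Ber}(\hat M_\lambda)\big),\qquad
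\MSE(\hat M,M)=\ave_\lambda(\hat M_\lambda-M_\lambda)^2 .
\]
Pinsker's inequality gives $2\MSE\le L$. If the entries of $\hat M$ lie in $[\sigma(-C),\sigma(C)]$, then also $L\lesssim\MSE$. An estimator is \emph{consistent} if its expected MSE tends to zero uniformly over the parameters.

The observation at a triple is $0$, $1$ or ``missing''. An estimator has \emph{degree at most $D$} if each of its entries is a sum of functions, each depending on the observations at no more than $D$ triples. This is the coordinate degree used by \citet{kunisky}. Failure at degrees much larger than $\log N$ is commonly taken as evidence, though not proof, of computational hardness \citep{schramm}.

\section{Main Results}\label{sec:main}

\subsection{Upper bounds}

The upper bounds hold for a nonparametric class that contains \eqref{eq:E} and \eqref{eq:R}. Let $\mathbb B=\{\bm t\in\cX:\|\bm t\|\le 2U^2\}$.

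\begin{assumption}\label{as:form}
For each $k$, we have $\phi(\ttt,\ttt',\w_k)=\psi_k\big(g_k(\ttt)-g_k(\ttt')\big)$, where $g_k$ is a $U$-Lipschitz map into $\cX$ and $\psi_k:\cX\to\mathbb R$ is concave. On $\mathbb B$, the function $\psi_k$ is $\alpha$-Lipschitz and bounded in absolute value by $C$.
\end{assumption}

\begin{assumption}\label{as:strict}
There is a nondecreasing function $\omega$ on $[0,2U^2]$, with $\omega(0)=0$ and $\omega(x)>0$ for $x>0$, such that
\[
\psi_k(\bm 0)-\min\{\psi_k(\bm t),\psi_k(-\bm t)\}\ge\omega(\|\bm t\|)\qquad\text{for all }k\text{ and all }\bm t\in\mathbb B .
\]
\end{assumption}

Write $\bm t_{ijk}=g_k(\ttt_i)-g_k(\ttt_j)$. For a nonempty set $A$ of entities, let
\[
V(A)=\ave_{i,j\in A,\ k\in[K]}\omega(\|\bm t_{ijk}\|)^2,\qquad
\Gamma(A)=\tfrac12\big(\|(G^A)^\circ\|_\square+\|(H^A)^\circ\|_\square\big).
\]
The first quantity measures how much the entities of $A$ differ. The second measures how much difference is visible in two matrices. The next lemma is the central step of the paper.

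\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:form} and \ref{as:strict}, every nonempty $A\subseteq[N]$ satisfies $V(A)\lesssim\Gamma(A)^{1/(d+2)}$.
\end{lemma}

The proof compares the edges inside $A$ with the self-loops, whose score is $\psi_k(\bm0)$. By concavity, the scores of $(i,j,k)$ and $(j,i,k)$ average to at most $\psi_k(\bm 0)$. The probabilities need not satisfy the same inequality, because $\sigma$ is convex on the negative axis. An exponential reweighting of the head entities restores it. The weights are unknown, but the cost of removing them is controlled by $(H^A)^\circ$.

The splitting procedure makes $\Gamma$ small while keeping most entities in large cells.

\begin{lemma}\label{lem:tree}
Under Assumption \ref{as:form}, there is an $l<T$ such that
\[
E\bigg[\sum_{A\in\cP_l\text{ large}}\frac{|A|}{N}\,\Gamma(A)\bigg]\lesssim\sqrt{\frac{\log(2T)}{T}} .
\]
Moreover, the expected fraction of entities in small cells of $\cP_T$ is $\lesssim 1/T$.
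\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:form} and \ref{as:strict} hold and $n\ge m$. Let $r_n=(m/n)^{1/(16(d+2)^2)}$. The estimator of Section \ref{sec:estimation} satisfies
\begin{equation}\label{eq:upper1}
E[L(\hat M,M)]\lesssim\inf_{0<x\le2U^2}\Big\{x^2+\frac{r_n}{\omega(x)^2}\Big\}.
\end{equation}
In particular, it is consistent whenever $n/m\to\infty$. If $\omega(x)\gtrsim x^q$ for some $q\ge1$, then
\begin{equation}\label{eq:upper2}
E[L(\hat M,M)]\lesssim (m/n)^{1/(16q(d+2)^2)} .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:norms}
If the norm is strictly convex, models \eqref{eq:E} and \eqref{eq:R} can be recovered consistently in polynomial time whenever $n/m\to\infty$. For the $\ell_p$ norm with $1<p<\infty$, the bound \eqref{eq:upper2} holds with $q=\max\{2,p\}$.
\end{corollary}

The condition $n/m\to\infty$ is exactly the one under which the bound of \citet{wtl} for the MLE tends to zero. No logarithmic factor is lost.

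\subsection{Lower bounds}

Let $I_1=[\lfloor N/2\rfloor]$ and $I_2=[N]\setminus I_1$. All our lower bounds come from networks of one form.

\begin{definition}
A \emph{parity family} is a collection of parameter values, indexed by $s\in\{\pm1\}^N$ and $z\in\{\pm1\}^K$, such that for $i\in I_a$ and $j\in I_b$,
\[
M_{ijk}=c_{ab}+\mu_{ab}\chi_{ijk},\qquad
\chi_{ijk}=\begin{cases}s_is_jz_k,&a\ne b,\\ s_is_j,&a=b.\end{cases}
\]
Here $c_{ab}$ and $\mu_{ab}$ do not depend on $(s,z)$. The \emph{signal} of the family is $|\mu_{12}|$, and its \emph{leak} is $\max\{|\mu_{11}|,|\mu_{22}|\}$.
\end{definition}

\begin{lemma}\label{lem:parity}
Consider the following cases.
\begin{enumerate}[(a)]
\item Model \eqref{eq:E} with $d\ge5$ and the $\ell_p$ norm, where $1<p<\infty$ and $p\neq2$. Put $q=\max\{2,p\}$.
\item Model \eqref{eq:R} with $d\ge3$ and a Euclidean norm, where $\dim\cX\ge2$. Put $q=2$.
\item Model \eqref{eq:E} with $d\ge5$ and the $\ell_1$ or $\ell_\infty$ norm. Put $q=\infty$.
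\item Model \eqref{eq:R} with $d\ge3$ and any norm that is not strictly convex. Put $q=\infty$.
\end{enumerate}
For every sufficiently small $\epsilon>0$, the model contains a parity family with signal $\asymp\epsilon^\beta$ and $|\mu_{21}|\lesssim\epsilon$. Its leak is $\lesssim\epsilon^q$ in cases (a) and (b), and zero in cases (c) and (d).
\end{lemma}

\begin{theorem}\label{thm:degree}
In each case of Lemma \ref{lem:parity}, there is a constant $c>0$ with the following property. If $N\ge4$ and $N\le n\le cN\sqrt K/(D+1)^5$, then every estimator $\tilde M$ of degree at most $D$ satisfies
\[
\sup E[\MSE(\tilde M,M)]\ge c\left(\frac{N}{n(D+1)^5}\right)^{\beta/q},
\]
where the supremum is over the parameters. For $q=\infty$, the right side is $c$.
\end{theorem}

To compare the bounds, take $K=N$, $n=N^{1+a}$ with $0<a<1/2$, and $D=N^{o(1)}$. Consider case (a) or (b) with $\beta=1$. The MLE has risk at most $N^{-a+o(1)}$, whereas estimators of degree $D$ have worst-case risk at least $N^{-a/q-o(1)}$. Our estimator has risk $O(N^{-a/(16q(d+2)^2)})$. For fixed $d$, the last two exponents are both of order $a/q$.

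When the leak is zero, there is also a reduction that applies to all polynomial-time estimators. It uses a tripartite form of the noisy 3-XOR conjecture; see \citet{barak} and \citet{foster}. In this problem, each triple of $[K]^3$ is revealed independently with a common probability and receives a label. Under the planted law, the label of $(i,j,k)$ is $s_is'_jz_k$, flipped independently with probability $\eta$, where $s,s',z$ are independent uniform sign vectors. Under the null law, the labels are independent uniform signs.

\begin{assumption}[Noisy 3-XOR conjecture]\label{as:xor}
There is an $\eta\in(0,1/2)$ such that, for every $\iota>0$, no randomized polynomial-time test distinguishes these laws with vanishing error probabilities when the expected number of revealed triples is $O(K^{3/2-\iota})$.
\end{assumption}

\begin{theorem}\label{thm:xor}
Suppose that Assumption \ref{as:xor} holds. Let $N=2K\to\infty$ and $N\le n\le N^{3/2-\iota}$ for a fixed $\iota>0$. In cases (c) and (d) of Lemma \ref{lem:parity}, no polynomial-time estimator is consistent.
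\end{theorem}

Combining this with Corollary \ref{cor:norms} answers our question for the projected model.

\begin{corollary}\label{cor:dichotomy}
Suppose that Assumption \ref{as:xor} holds and $d\ge3$. Model \eqref{eq:R} has a polynomial-time estimator that is consistent whenever $n/m\to\infty$ if and only if its norm is strictly convex.
\end{corollary}

\subsection{Extensions}

Assumption \ref{as:form} requires that the head and the tail pass through the same map, and that $\psi_k$ be concave. Neither requirement can be dropped. The model of \citet{stranse} uses separate maps:
\begin{equation}\label{eq:S}
\phi=b_k-\|W_k\ttt_i+\bm a_k-W_k'\ttt_j\|^\beta .
\end{equation}
The simulations of \citet{wtl} use a score that need not be concave:
\begin{equation}\label{eq:H}
\phi=(\ttt_i+\bm a_k-\ttt_j)^T\diag(\bm b_k)(\ttt_i+\bm a_k-\ttt_j).
\end{equation}

\begin{corollary}\label{cor:ext}
For $d\ge2$, the conclusion of Theorem \ref{thm:xor} holds under the same conditions for model \eqref{eq:S} with any norm, and for model \eqref{eq:H}. If the vectors $\bm b_k$ in \eqref{eq:H} are restricted to have nonpositive entries, then \eqref{eq:upper2} holds with $q=2$.
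\end{corollary}

\section{Examples}\label{sec:examples}

Table \ref{tab} lists the consequences for common scores. The MLE obeys the same risk bound, up to constants, in every row. The differences between the rows are therefore computational.

\begin{table}[htb]
\centering
\caption{Consistent recovery in polynomial time, for $N=2K$ and $d\ge5$. ``Hard'' means impossible for $N\le n\le N^{3/2-\iota}$ under Assumption \ref{as:xor}.}\label{tab}
\begin{tabular}{lll}
\hline
Score & Variant & Recovery\\
\hline
Distance \eqref{eq:E} & $\ell_p$, $1<p<\infty$ & $n/N\to\infty$ suffices\\
Distance \eqref{eq:E} & $\ell_1$ or $\ell_\infty$ & hard\\
Shared projection \eqref{eq:R} & strictly convex norm & $n/N\to\infty$ suffices\\
Shared projection \eqref{eq:R} & any other norm & hard\\
Separate projections \eqref{eq:S} & any norm & hard\\
Weighted squares \eqref{eq:H} & nonpositive weights & $n/N\to\infty$ suffices\\
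Weighted squares \eqref{eq:H} & weights of both signs & hard\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:remarks}

The choice of norm, which is immaterial to the statistical theory of translation models, can decide whether they are efficiently recoverable. The information that makes the strictly convex case tractable lies in triples whose head and tail are similar. The splitting procedure looks only at triples inside a cell.

Three limitations should be noted. First, the exponents in \eqref{eq:upper2} and Theorem \ref{thm:degree} agree only up to a factor depending on $d$. The upper exponent is small, and we make no claim about practical performance. Second, the lower bounds concern worst-case embeddings and a growing number of relations, so they do not conflict with the empirical success of the $\ell_1$ norm. Third, for model \eqref{eq:E} we have settled the $\ell_p$ norms in dimension $d\ge5$ and all strictly convex norms, but not every norm with a flat piece. It would be interesting to complete that classification and to find the best polynomial-time exponent.

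\appendix
\section*{Appendix}

Two facts are used repeatedly. Under Assumption \ref{as:form},
\begin{equation}\label{eq:lip}
|M_{ijk}-M_{i'j'k}|\le\alpha\big(\|\bm t_{ii'k}\|+\|\bm t_{jj'k}\|\big)\lesssim\|\ttt_i-\ttt_{i'}\|_2+\|\ttt_j-\ttt_{j'}\|_2 .
\end{equation}
Also, for $0<x\le1$, a cubic grid divides any set of entities into $\lesssim x^{-d}$ nonempty groups, within each of which the embeddings are at distance at most $x$. We call this an \emph{$x$-grouping}.

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Step 1: a weighted inequality for one relation.} Fix $k$. Put $\phi_0=\psi_k(\bm0)$ and $M^0_k=\sigma(\phi_0)$, so that $M_{jjk}=M_k^0$ for every $j$. Let the linear functional $\xi$ be a supergradient of $\psi_k$ at $\bm 0$. Its norm is at most $\alpha$. For $i\in A$, define
\[
\pi_i=\frac{\exp\{-\xi(g_k(\ttt_i))\}}{\ave_{i'\in A}\exp\{-\xi(g_k(\ttt_{i'}))\}} .
\]
Then $\ave_{i\in A}\pi_i=1$. Since $|\xi(\bm t_{ijk})|\le2\alpha U^2$, we also have $\pi_i\asymp1$.

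Fix $i,j\in A$, and write
\[
\bm t=\bm t_{ijk},\qquad y=\xi(\bm t),\qquad e_\pm=\phi_0\pm y-\psi_k(\pm\bm t).
\]
These quantities are bounded, $e_\pm\ge0$ by concavity, and $\pi_j=e^y\pi_i$. Let $h(y)=\sigma(\phi_0+y)-\sigma(\phi_0)$. Because $\sigma'$ is bounded away from zero on bounded intervals, there is a constant $c>0$ with
\[
M_k^0-M_{ijk}\ge-h(y)+ce_+,\qquad M_k^0-M_{jik}\ge-h(-y)+ce_- .
\]
The identity $h(y)=(e^y-1)\sigma(\phi_0)\sigma(-\phi_0-y)$ gives
\[
-h(y)-e^yh(-y)=\sigma(\phi_0)(e^y-1)\big\{\sigma(y-\phi_0)-\sigma(-y-\phi_0)\big\}\gtrsim y^2 .
\]
By Assumption \ref{as:strict}, $\omega(\|\bm t\|)\le|y|+e_++e_-$. Therefore
\[
\pi_i(M_k^0-M_{ijk})+\pi_j(M_k^0-M_{jik})\gtrsim y^2+e_++e_-\gtrsim\omega(\|\bm t\|)^2 .
\]
Averaging over $i,j\in A$ yields
\begin{equation}\label{eq:weighted}
\ave_{i,j\in A}\omega(\|\bm t_{ijk}\|)^2\lesssim\ave_{i\in A}\pi_i\big(M_k^0-H^A_{ik}\big).
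\end{equation}

\emph{Step 2: removing the weights.} Write $X=(G^A)^\circ$ and $X'=(H^A)^\circ$. Their entries lie in $[-1,1]$. The right side of \eqref{eq:weighted} equals
\[
M_k^0-\ave_{i,j\in A}M_{ijk}-\ave_{i\in A}\pi_iX'_{ik}.
\]
Since $G^A_{jj}=\ave_kM^0_k$, the first two terms average over $k$ to $\ave_{j\in A}X_{jj}$. Hence
\begin{equation}\label{eq:two}
V(A)\lesssim\Big|\ave_{j\in A}X_{jj}\Big|+\ave_{i\in A,\,k}|X'_{ik}| .
\end{equation}

\emph{Step 3: passing to $\|\cdot\|_\square$.} Take an $x$-grouping of $A$ into $J\lesssim x^{-d}$ groups. For a group $B$, let
\[
p_B=|B|/|A|,\qquad S_B=|A|^{-2}\sum_{i,j\in B}X_{ij}.
\]
Then $|S_B|\le p_B^2$. We also have $\sum_B|S_B|\le\|X\|_\square$. To see this, give the groups independent uniform signs $\varepsilon_B$, set $u=\varepsilon_B$ and $v=\varepsilon_B\operatorname{sign}(S_B)$ on $B$, and take the expectation of $\ave_{i,j}u_iv_jX_{ij}$.

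By \eqref{eq:lip}, $|X_{jj}-X_{ij}|\lesssim x$ when $i$ and $j$ share a group. Thus
\[
\Big|\ave_jX_{jj}\Big|\lesssim x+\sum_B\frac{|S_B|}{p_B}\le x+\sum_B\sqrt{|S_B|}\le x+\sqrt{J\|X\|_\square}.
\]
Similarly, replacing each row of $X'$ by the average row of its group gives
\[
\ave_{i,k}|X'_{ik}|\lesssim x+\sum_B\ave_k\Big|\ave_{i\in A}1_{i\in B}X'_{ik}\Big|\le x+\min\{1,J\|X'\|_\square\}\le x+\sqrt{J\|X'\|_\square}.
\]
So \eqref{eq:two} implies $V(A)\lesssim x+\sqrt{x^{-d}\Gamma(A)}$. Take $x=\Gamma(A)^{1/(d+2)}\le1$, or let $x\to0$ if $\Gamma(A)=0$.
\end{proof}

The next proof refines a partition by cut-norm witnesses, as in \citet{frieze}, and measures progress by entropy, as in \citet{tao}. The random thresholds prevent the cells from fragmenting, and this is what makes the rate polynomial.

\begin{proof}[Proof of Lemma \ref{lem:tree}]
\emph{Step 1: sampling error.} For fixed sign vectors, $\ave_{i,j,k}u_iv_jz_k(Z-M)_{ijk}$ is a sum of independent centered variables. Each is bounded by $1/n$, and their total variance is at most $1/n$. Bernstein's inequality and a union bound over the $2^{2N+K}$ choices give $E\|Z-M\|_\square\lesssim\sqrt{m/n}\le T^{-4d-4}$. Consequently,
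\begin{equation}\label{eq:Delta}
\Delta:=\rho^{-2}\|Z-M\|_\square\quad\text{satisfies}\quad E[\Delta]\lesssim T^{-2}.
\end{equation}
Simultaneously for all large sets $A$, both $\|\hat G^A-G^A\|_\square$ and $\|\hat H^A-H^A\|_\square$ are at most $\Delta$.

Condition on the data and consider the split of a large cell $A$. Let $F\in\{G^A,H^A\}$ be the matrix selected by the coin, let $u,v$ be the computed vectors, and put $f_i=\ave_hF_{ih}v_h\in[-1,1]$. By \eqref{eq:lip} and the preceding bounds,
\begin{equation}\label{eq:f}
|f_i-f_{i'}|\lesssim\|\ttt_i-\ttt_{i'}\|_2,\qquad \ave_{i\in A}|\hat f_i-f_i|\le\Delta .
\end{equation}
If $\bar f$ is the mean of $f$ on $A$, then
\begin{equation}\label{eq:spread}
\ave_{i\in A}|f_i-\bar f|\ge\ave_{i,h}u_iv_hF^\circ_{ih}\ge c_0\|\hat F^\circ\|_\square-2\Delta\ge c_0\|F^\circ\|_\square-4\Delta .
\end{equation}

\emph{Step 2: progress.} Fix a $T^{-2}$-grouping $\cJ$ of $[N]$, so that $|\cJ|\lesssim T^{2d}$. Let $J(i)$ be the group of $i$. The potential of a partition is the conditional entropy of $J(i)$ given the cell of $i$, for $i$ uniform in $[N]$. It lies in $[0,\log|\cJ|]$.

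Let $\zeta_i=1_{\hat f_i>\tau}$, and let $E_A$ denote expectation over $i$ uniform in $A$. Splitting $A$ lowers the potential by $(|A|/N)\mathcal I_A$, where $\mathcal I_A$ is the mutual information of $\zeta_i$ and $J(i)$ under $E_A$. Pinsker's and Jensen's inequalities give
\[
\sqrt{\mathcal I_A/2}\ge E_A\big|E_A[\zeta\mid J]-E_A\zeta\big| .
\]
The mean of $\zeta_i$ over $\tau$ is $(1+\hat f_i)/2$. Hence, by Jensen's inequality and \eqref{eq:f},
\[
2E_\tau\sqrt{\mathcal I_A/2}\ge E_A\big|E_A[\hat f\mid J]-E_A\hat f\big|\ge E_A|f-\bar f|-2\Delta-O(T^{-2}).
\]
Combine this with \eqref{eq:spread} and average over the coin. We obtain
\[
\Gamma(A)\lesssim E_{\mathrm{coin},\tau}\sqrt{\mathcal I_A}+\Delta+T^{-2}.
\]
On every run, the total decrease of the potential is at most $\log|\cJ|$. The Cauchy--Schwarz inequality therefore gives
\[
\frac1T\sum_{l<T}\ \sum_{A\in\cP_l\text{ large}}\frac{|A|}N\sqrt{\mathcal I_A}\le\sqrt{\frac{\log|\cJ|}T}.
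\]
Take expectations and use \eqref{eq:Delta}. The first claim then holds on average over $l<T$, and hence for some $l$.

\emph{Step 3: small cells.} Independently of the algorithm, draw $i$ uniformly from $[N]$ and $i'$ uniformly from $J(i)$. Then $i'$ is also uniform in $[N]$. If the two share a large cell, its threshold separates them with probability $|\hat f_i-\hat f_{i'}|/2$. By \eqref{eq:f}, this is at most
\[
O(T^{-2})+\tfrac12|\hat f_i-f_i|+\tfrac12|\hat f_{i'}-f_{i'}|.
\]
So the probability that a given round separates them is at most $O(T^{-2})+E[\Delta]\lesssim T^{-2}$. The probability that they are ever separated is $\lesssim1/T$.

On the other hand, the probability that $i$ lies in a small cell of $\cP_T$ that also contains $i'$ is at most
\[
\ave_{i\in[N]}\frac{\rho N}{|J(i)|}=\rho|\cJ|\lesssim\frac1T .
\]
Adding the two probabilities proves the second claim.
\end{proof}

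\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $l$ from Lemma \ref{lem:tree}. Small cells of $\cP_l$ remain cells of $\cP_T$, and $\omega\le2C$. Lemmas \ref{lem:key} and \ref{lem:tree} and Jensen's inequality give
\begin{equation}\label{eq:V}
E\bigg[\sum_{A\in\cP_l}\frac{|A|}NV(A)\bigg]\lesssim\Big(\frac{\log(2T)}T\Big)^{1/(2d+4)}+\frac1T\lesssim r_n .
\end{equation}
The last step uses $\log(2T)/T\lesssim(m/n)^{1/(8d+16)}$.

Let $\Pi_l$ average an array over the blocks $A\times B\times\{k\}$ with $A,B\in\cP_l$. These maps are orthogonal projections with increasing ranges. By \eqref{eq:lip},
\begin{equation}\label{eq:approx}
\MSE(\Pi_TM,M)\le\MSE(\Pi_lM,M)\lesssim\sum_{A\in\cP_l}\frac{|A|}N\ave_{i,j\in A,\,k}\|\bm t_{ijk}\|^2 .
\end{equation}
For $\bm t\in\mathbb B$, monotonicity of $\omega$ gives $\|\bm t\|^2\le x^2+4U^4\omega(\|\bm t\|)^2/\omega(x)^2$. By \eqref{eq:V}, the expectation of \eqref{eq:approx} is thus $\lesssim x^2+r_n/\omega(x)^2$. If $\omega(x)\gtrsim x^q$, then $\|\bm t\|^2\lesssim\{\omega(\|\bm t\|)^2\}^{1/q}$, and Jensen's inequality shows that the same expectation is $\lesssim r_n^{1/q}$.

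It remains to compare $\hat M$ with $\Pi_TM$. Each pair of large cells $A,B$ contributes at most $\|Z-M\|_\square$ to $\ave_\lambda|\Pi_T(Z-M)_\lambda|$. This follows by taking $u=1_A$, $v=1_B$ and suitable signs $z_k$. There are at most $\rho^{-2}$ such pairs, and truncation can only move an entry closer to that of $\Pi_TM$. By Lemma \ref{lem:tree}, the triples involving a small cell form an expected fraction $\lesssim1/T$. All entries of $\hat M$ and $\Pi_TM$ lie in $[0,1]$, so
\[
E[\MSE(\hat M,\Pi_TM)]\lesssim E[\Delta]+1/T\lesssim r_n .
\]
Both bounds now follow from $L(\hat M,M)\lesssim\MSE(\hat M,\Pi_TM)+\MSE(\Pi_TM,M)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
After enlarging the constants, Assumption \ref{as:form} holds with $\psi_k(\bm t)=b_k-\|\bm t+\bm a_k\|^\beta$ and with $g_k$ equal to the identity or to $W_k$. Consider the modulus of convexity
\[
\delta(x)=\inf\big\{1-\|\bm u+\bm v\|/2:\ \|\bm u\|,\|\bm v\|\le1,\ \|\bm u-\bm v\|\ge x\big\},\qquad 0\le x\le2 .
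\]
It is nondecreasing. For a strictly convex norm it is positive for $x>0$, by compactness. For $\ell_p$ with $1<p<\infty$, it satisfies $\delta(x)\gtrsim x^{\max\{2,p\}}$ \citep{hanner}.

For $\bm0\ne\bm t\in\mathbb B$, let $R=\max_\pm\|\bm a_k\pm\bm t\|$. Then $\max\{\|\bm t\|,\|\bm a_k\|\}\le R\le R_0$ for a constant $R_0$. Applying the definition of $\delta$ to $(\bm a_k\pm\bm t)/R$ gives
\[
\psi_k(\bm0)-\min_\pm\psi_k(\pm\bm t)=R^\beta-\|\bm a_k\|^\beta\ge R^\beta\big(1-\|\bm a_k\|/R\big)\ge R^\beta\delta(2\|\bm t\|/R).
\]
So Assumption \ref{as:strict} holds with $\omega(x)=x^\beta\delta(2x/R_0)$. For $\ell_p$, the right side is $\gtrsim R^{\beta-q}\|\bm t\|^q\ge R_0^{\beta-q}\|\bm t\|^q$, because $q\ge2\ge\beta$. In that case we may take $\omega$ to be a multiple of $x^q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
Set $b_k=0$ and let $\epsilon\le1/6$. By homogeneity, a fixed rescaling places the parameters below in the prescribed balls and changes only constants.

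\emph{Cases (a) and (c).} Using the first five coordinates, let
\begin{align*}
\bm v_0&=(1,1,1,1,0),&\bm v_1&=(1,1,-1,-1,0),\\
\bm v_2&=(1,-1,1,-1,0),&\bm v_3&=(1,-1,-1,1,0).
\end{align*}
Let $\bm a=\bm v_0$ if $p<2$, and $\bm a=(0,0,0,0,1)$ if $p>2$. Define
\[
\ttt_i=\epsilon s_i\bm v_1\ \ (i\in I_1),\qquad
\ttt_i=\bm a-\epsilon\bm v_0-\epsilon s_i\bm v_2\ \ (i\in I_2),\qquad
\bm a_k=\bm a+\epsilon z_k\bm v_3 .
\]
The vector $\ttt_i+\bm a_k-\ttt_j$ then equals
\[
\begin{array}{ll}
\epsilon(\bm v_0+s_i\bm v_1+s_j\bm v_2+z_k\bm v_3)&\text{on }I_1\times I_2,\\
2\bm a-\epsilon\bm v_0+\epsilon(-s_j\bm v_1-s_i\bm v_2+z_k\bm v_3)&\text{on }I_2\times I_1,\\
\bm a+\epsilon\{(s_i-s_j)\bm v_1+z_k\bm v_3\}&\text{on }I_1\times I_1,\\
\bm a+\epsilon\{(s_j-s_i)\bm v_2+z_k\bm v_3\}&\text{on }I_2\times I_2.
\end{array}
\]
For any two of $\bm v_1,\bm v_2,\bm v_3$, a permutation of the first four coordinates negates those two and fixes the third, as well as $\bm v_0$ and $\bm a$. Hence the norm depends only on $s_is_jz_k$ in the first two lines, and only on $s_is_j$ in the last two. This is a parity family.

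In the first line, the two values of the norm are
\[
\epsilon\|(4,0,0,0)\|_p=4\epsilon\qquad\text{and}\qquad\epsilon\|(-2,2,2,2)\|_p=2\cdot4^{1/p}\epsilon .
\]
They differ because $p\ne2$, so the signal is $\asymp\epsilon^\beta$. The second line gives $|\mu_{21}|\lesssim\epsilon$.

In the last two lines, $\bm a$ is perturbed in its first four coordinates by a vector with sum zero and entries of size at most $3\epsilon\le1/2$. For $p<2$, the norm is smooth on the positive orthant of $\mathbb R^4$, and its gradient at $\bm v_0$ is proportional to $\bm v_0$. The norm therefore changes by $O(\epsilon^2)$, and it does not change at all if $p=1$. For $2<p<\infty$, the norm is $1+O(\epsilon^p)$. For $p=\infty$, it equals $1$. This proves the claims about the leak.

\emph{Cases (b) and (d).} In case (b), let $\bm a,\bm v$ be orthonormal. In case (d), choose $\bm a$ and $\bm v\ne\bm0$ with $\|\bm a+x\bm v\|=1$ for $|x|\le1$. With $\bm e_1,\bm e_2,\bm e_3$ denoting coordinate vectors, put $\ttt_i=s_i\bm e_1$ on $I_1$ and $\ttt_i=s_i\bm e_2+\bm e_3$ on $I_2$. Let
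\[
\bm a_k=\bm a,\qquad W_k\bm e_1=\epsilon\bm v,\qquad W_k\bm e_2=\epsilon z_k\bm v,\qquad W_k\bm e_3=\bm a,
\]
and let $W_k$ vanish on the other coordinate vectors. On the four blocks, in the same order as above, $W_k\ttt_i+\bm a_k-W_k\ttt_j$ equals
\[
\epsilon(s_i-s_jz_k)\bm v,\quad 2\bm a+\epsilon(s_iz_k-s_j)\bm v,\quad \bm a+\epsilon(s_i-s_j)\bm v,\quad \bm a+\epsilon z_k(s_i-s_j)\bm v .
\]
The function $x\mapsto\|\bm a+x\bm v\|$ is even on $[-1,1]$, so this is a parity family. The first vector has norm $0$ or $2\epsilon\|\bm v\|$, which gives the signal, and again $|\mu_{21}|\lesssim\epsilon$. The last two vectors have norm $1+O(\epsilon^2)$ in case (b), and norm $1$ in case (d).
\end{proof}

The next proof adapts the cumulant method of \citet{schramm} to observations with missing entries.

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Take a parity family from Lemma \ref{lem:parity}, with leak $\ell$, and draw $(s,z)$ uniformly. Write $M_\lambda=c_\lambda+\mu_\lambda\chi_\lambda$. For $\cA\subseteq\Lambda$, a superscript $\cA$ denotes the product over $\lambda\in\cA$. Fix $\lambda_0=(i_0,j_0,k_0)\in I_1\times I_2\times[K]$ and put $\chi_0=\chi_{\lambda_0}$.

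Define numbers $\kappa_\cA$ recursively by
\begin{equation}\label{eq:kappa}
E[\chi_0\chi^\cA]=\sum_{\cB\subseteq\cA}\kappa_\cB\,E[\chi^{\cA\setminus\cB}].
\end{equation}
A monomial in the signs has mean zero unless it is identically one. By induction, $\kappa_\cA=0$ unless $\chi_0\chi^\cA\equiv1$. A second induction gives $|\kappa_\cA|\le(r+1)^r$ for $|\cA|=r$, since $1+\sum_{t<r}\binom rt r^t\le(r+1)^r$.

Let $f$ have degree at most $D$. As a function of the edge probabilities, its mean is a polynomial $P(M)$ of degree at most $D$ that is affine in each $M_\lambda$. Differentiating the likelihood gives
\[
\partial_\cB P(M)=E[fh^\cB\mid M],\qquad h_\lambda=1_{\lambda\in\cS}\frac{Y_\lambda-M_\lambda}{M_\lambda(1-M_\lambda)} .
\]
Expand $P$ in the monomials $(M-c)^\cA=\mu^\cA\chi^\cA$ and apply \eqref{eq:kappa} to each. This gives
\[
E[\chi_0f]=\sum_{|\cB|\le D}\kappa_\cB\mu^\cB E[\partial_\cB P(M)]=E[fQ],\qquad Q=\sum_{|\cB|\le D}\kappa_\cB\mu^\cB h^\cB .
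\]
Hence $E(f-\chi_0)^2=E(f-Q)^2+1-E[Q^2]\ge1-E[Q^2]$. Given $(s,z)$, the $h_\lambda$ are independent and centered. Their variances are at most $\gamma/\nu$, where $\nu=\sigma(C)\sigma(-C)$. Thus
\begin{equation}\label{eq:Q}
E[Q^2]\le\sum_{|\cB|\le D}\kappa_\cB^2\prod_{\lambda\in\cB}\frac{\gamma\mu_\lambda^2}{\nu}.
\end{equation}

We now count the nonzero terms. Suppose that $\cB$ has $r_1$ triples between $I_1$ and $I_2$ and $r_2$ other triples, with $r=r_1+r_2$, and that $\chi_0\chi^\cB\equiv1$. Among the $2r$ entity positions in $\cB$, each of $i_0,j_0$ occurs at least once, and any other entity that occurs does so at least twice. So there are at most $r-1$ other entities. Likewise, $r_1$ is odd, and the $r_1$ triples between the halves use at most $(r_1-1)/2$ relations other than $k_0$. The relations of the remaining triples are unrestricted. The number of such $\cB$ is therefore at most
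\[
N^{r-1}K^{(r_1-1)/2}K^{r_2}(r+1)^{3r}.
\]
We have $|\mu_\lambda|\le1$ between the halves and $|\mu_\lambda|\le\ell$ within them. Substituting in \eqref{eq:Q},
\[
E[Q^2]\le\frac1{N\sqrt K}\sum_{r_1\ge1,\ r_2\ge0}x_1^{r_1}x_2^{r_2},\qquad
x_1=\frac{(D+1)^5n}{\nu N\sqrt K},\qquad x_2=\frac{(D+1)^5n\ell^2}{\nu N}.
\]
The upper bound on $n$ gives $x_1\le1/2$ if $c\le\nu/2$. Choose $\epsilon=c'\{N/(n(D+1)^5)\}^{1/q}$ with a sufficiently small constant $c'$. This is allowed because $n\ge N$, and it gives $x_2\le1/2$. Then $E[Q^2]\le2/N\le1/2$.

Finally, take $f=(\tilde M_{\lambda_0}-c_{12})/\mu_{12}$. We obtain $E(\tilde M_{\lambda_0}-M_{\lambda_0})^2\ge\mu_{12}^2/2\gtrsim\epsilon^{2\beta}$. The admissible triples $\lambda_0$ form at least a fraction $2/9$ of $\Lambda$, so the worst-case risk is $\gtrsim\epsilon^{2\beta}$.

The only requirements on $\epsilon$ in this argument are that it be small and that $x_2\le1/2$. Since $x_2\lesssim(D+1)^5n\epsilon^{2q}/N$, both still hold for the larger value $\epsilon=c'\{N/(n(D+1)^5)\}^{1/(2q)}$. With this value, $\epsilon^{2\beta}$ is the stated bound up to a constant. For $q=\infty$ we have $x_2=0$ and $\epsilon=c'$.
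\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:xor}]
Use a parity family with zero leak. Fix $\epsilon$ so small that $|\mu_{12}|$ and $|\mu_{21}|$ are at most $(1-2\eta)\sigma(-C)$. Identify the three index sets of the 3-XOR problem with $I_1$, $I_2$ and $[K]$. Take an instance with revealing probability $3\gamma$. Its expected size is $3n/4=O(K^{3/2-\iota})$.

Assign each revealed triple $(i,j,k)$, with label $y$, to one of three uses, chosen uniformly and independently.
\begin{enumerate}
\item Report $Y_{ijk}\sim\mathrm{Ber}\big(c_{12}+\mu_{12}y/(1-2\eta)\big)$.
\item Report $Y_{jik}\sim\mathrm{Ber}\big(c_{21}+\mu_{21}y/(1-2\eta)\big)$.
\item Hold the triple out.
\end{enumerate}
Within $I_a\times I_a\times[K]$, report each triple independently with probability $\gamma$, with a $\mathrm{Ber}(c_{aa})$ value. This step needs no knowledge of the signs, because the leak is zero.

Under the planted law, the reported data follow the network model, except that $(i,j,k)$ and $(j,i,k)$ are never both reported for $i\in I_1$ and $j\in I_2$. Given the signs, the total variation distance from the network model is $O(\gamma^2K^3)=O(n^2/K^3)=o(1)$.

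Suppose that $\tilde M$ is a consistent polynomial-time estimator. Predict the label of each $\lambda\in I_1\times I_2\times[K]$ by the sign of $(\tilde M_\lambda-c_{12})/\mu_{12}$. Under the planted law, the prediction equals $\chi_\lambda$ on a fraction of triples that tends to one in probability. Given the signs and the reported data, the held-out triples are a Bernoulli sample of the unreported ones, with independent label noise. The unreported triples form a fraction $1-o(1)$ of all triples, and the held-out sample size tends to infinity. So the agreement with the held-out labels tends to $1-\eta$. Under the null law it tends to $1/2$. Comparing the agreement with the midpoint of these values contradicts Assumption \ref{as:xor}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ext}]
The preceding proof needs only parity families with zero leak, $\mu_{12}\ne0$, and $\mu_{12},\mu_{21}$ arbitrarily small. We construct them up to a fixed rescaling, with $\bm a_k=\bm0$.

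For \eqref{eq:S}, let $b_k=0$ and $\ttt_i=s_i\bm e_a$ for $i\in I_a$. Fix $\bm v\ne\bm 0$. Put $W_k\bm e_1=\epsilon\bm v$ and $W'_k\bm e_2=\epsilon z_k\bm v$, and let the maps vanish on all other coordinate vectors. The norm in \eqref{eq:S} is $\epsilon\|\bm v\|(1-s_is_jz_k)$ on $I_1\times I_2$. It is zero on $I_2\times I_1$, and it is $\epsilon\|\bm v\|$ within each half.

For \eqref{eq:H}, use the first two coordinates. Let $\ttt_i=\epsilon s_i(1,1)$ on $I_1$, let $\ttt_i=\epsilon s_i(1,-1)$ on $I_2$, and let $\bm b_k=z_k(1,-1)$. The score is $-4\epsilon^2s_is_jz_k$ between the halves and zero within them.

If $\bm b_k$ has nonpositive entries, put $W_k=\diag(-\bm b_k)^{1/2}$. Then \eqref{eq:H} equals $-\|W_k\ttt_i+W_k\bm a_k-W_k\ttt_j\|_2^2$, and Corollary \ref{cor:norms} applies.
\end{proof}

\end{document}
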